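# Optimal Real-Time Estimation in Dynamic Wireless Networks by Transfer from Small Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ nodes, each of which observes a Gaussian random walk and tracks the walks of all other nodes by relaying cached samples over collision channels. The topology is drawn from a graphon and redrawn every $\tau$ slots. For every well-connected graphon and every $\tau\in\{1,2,\dots,\infty\}$, we determine the optimal decentralized performance to first order. The minimum age of information is $(1+o(1))\Gamma M/2$ and the minimum estimation error is $(1+o(1))\Gamma\sigma^2M/6$, where $\Gamma$ is the value of a medium access problem with no sources, caches or ages. These limits are approached by transfer: an explicit construction turns an access rule for a fixed number of nodes into a policy for all large networks, and the small-network throughput of the rule determines the large-network error. For static and slowly varying networks, $\Gamma$ is the value of a convex program and one untrained family of rules approaches it for all such graphons. In contrast, redeploying a softmax actor with bounded logits loses a factor of order at least $\ln M$ in age.

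**Index Terms.** Remote estimation, age of information, decentralized strategies, transferability, graphons.

## I. Introduction

In a robot swarm or a vehicular network, every device may need a current estimate of the state of every other device. Chen, NaderiAlizadeh, Ribeiro and Saeedi Bidokhti [1] model this task as the estimation of $M$ random walks over a changing multi-hop collision network. They train graph neural network policies on small networks and deploy them on larger ones, and they identify optimal decentralized design for such networks as an open problem. Their work raises three questions:

1. *Fundamental limits:* What are the smallest attainable estimation error and age of information (AoI), and how are they related?
2. *Changing topology:* What is lost when nodes see only their own neighborhoods and the graph keeps changing?
3. *Transfer of performance:* Can something learned on a small network be nearly optimal on a large one?

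On the first question, threshold sampling of one Wiener process improves on periodic sampling by a factor of three [2], [3]. For single-hop random access, [4] obtains an error close to $e\sigma^2M/6$ by an approximate analysis, and it places the optimum of signal-independent policies between $0.88\sigma^2M$ and $e\sigma^2M/2$. These models have one receiver and no relays.

On the second question, bounds and centralized schedules for AoI on fixed multi-hop graphs are given in [5], [6]. Scaling laws are known for source–destination pairs in cooperative and mobile networks [7], [8], and the age of randomized gossip is analyzed in [9], [10]. These works do not give the optimal leading constant for decentralized all-to-all estimation.

On the third question, the transferability theorems of [1], [11], [12] compare the outputs of a neural network on two graphs. They do not bound the closed-loop cost, which here grows with $M$. Mean-field results such as [13] prove convergence of optimal values under compactness and equicontinuity assumptions. In the present problem even the state of a single node has dimension of order $M$.

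We answer the three questions for graphon networks. The contributions are as follows.

1. **A closed-loop transfer theorem.** We lift any medium access rule for $b$ nodes to a complete policy for $M$ nodes, and compute its AoI and estimation error to first order (Theorem 1).
2. **The optimum.** A matching converse shows that no decentralized policy improves on these lifts to first order (Theorem 2). Thus sampling and routing need not be learned, and observing the signals gains exactly a factor of three. For slowly varying networks we give the constant and the rules explicitly (Theorem 3).
3. **Limits of direct transfer.** Softmax actors with bounded logits have AoI $\Omega(M\ln M)$ (Theorem 4). Moreover, the optimum is discontinuous in the graphon, and no training size suffices for all graphons (Corollary 2).

## II. System Model

We use the sources, caches and channel of [1]. Node $j\in\{1,\dots,M\}$ observes
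$$\zeta^{(j)}_{k+1}=\zeta^{(j)}_k+\Lambda^{(j)}_k,\qquad \zeta_0^{(j)}=0,$$
where the $\Lambda_k^{(j)}$ are i.i.d. $\mathcal N(0,\sigma^2)$. A packet consists of an origin $j$, a time stamp $t$ and the value $\zeta_t^{(j)}$. Each node caches one packet per origin, initially with stamp $0$. Its own packet is always current.

In each slot a node stays silent or addresses one neighbor with one cached packet. A transmission $v\to i$ succeeds unless another node addresses $i$, or $i$ addresses $v$. The sender learns the outcome. The receiver reads the packet and caches it from the next slot on if it is newer than the cached one. The estimate $\hat\zeta^{(i)}_{j,k}$ is the value that $i$ has cached for origin $j$, and the AoI $h^{(i)}_{j,k}$ is $k$ minus its stamp.

Let $W:[0,1]^2\to[0,1]$ be a graphon. The nodes have i.i.d. uniform labels $u_i$. Time is divided into *epochs* of $\tau$ slots. At the start of each epoch, every edge $ij$ is drawn afresh with probability $W(u_i,u_j)$. We treat two cases:

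- *Pinned nodes* keep their labels. The *type* of node $i$ is $x_i=u_i$. This case includes static networks, $\tau=\infty$.
- *Mobile nodes* draw new labels in every epoch. All types are $x_i=0$.

The *environment* $\omega$ consists of the types, together with the graph if $\tau=\infty$. The network is independent of the sources.

**Assumption 1.** There is $\eta>0$ such that $\int_{A\times A^c}W\ge\eta|A|(1-|A|)$ for every measurable $A\subset[0,1]$.

We assume this throughout. It holds if $W\ge\eta$, and it holds for every connected stochastic block model. Taking $A$ small shows that $\int W(u,u')\,du'\ge\eta$ for almost every $u$.

### A. Optimization Objectives and Policies

Under a decentralized policy, a node acts on the history of its own source, received packets, collision feedback and neighborhoods. Nodes know their indices and share a clock and a random seed. The policy may be designed for the given $W$, $\tau$ and $\omega$. It is *oblivious* if its decisions are independent of the sources. With expectations conditional on $\omega$, define
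$$L_K^\pi=\frac1{M^2K}\sum_{k=1}^K\sum_{i,j}\mathbb E\big(\zeta^{(j)}_k-\hat\zeta^{(i)}_{j,k}\big)^2,\qquad J_K^\pi=\frac1{M^2K}\sum_{k=1}^K\sum_{i,j}\mathbb E\,h^{(i)}_{j,k}.$$
Let $L^\pi$ and $J^\pi$ be the upper limits as $K\to\infty$. Let $L^*$ and $J^*$ be their infima over decentralized policies, and let $L^*_{\rm obl}$ be the infimum of $L^\pi$ over oblivious ones. Oblivious policies satisfy $L^\pi=\sigma^2J^\pi$ [1, Lemma 1].

### B. Estimation Error, AoI and Reception Rates

Both objectives are limited by the rates at which nodes receive packets. The AoI half of the next lemma is a standard argument [14].

**Lemma 1.** Let $K\rho_i$ be the expected number of packets that node $i$ receives in slots $0,\dots,K-1$. For every causal policy and every $\varepsilon\ge M/K$,
$$J_K^\pi\ge\frac{(M-1)^2}{2M^2}\sum_i\frac1{\rho_i+\varepsilon},\qquad \frac{L_K^\pi}{\sigma^2}\ge\frac{(M-1)^2}{6M^2}\sum_i\frac1{\rho_i+\varepsilon}-\frac12 .$$

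*Proof.* Fix $i$, and let $n_j$ count its receptions of origin $j\ne i$. Then $\sum_{j\ne i}\mathbb E(n_j+1)\le K(\rho_i+\varepsilon)$.

These receptions cut $\{1,\dots,K\}$ into at most $n_j+1$ intervals. On each, the AoI is at least one and grows by one per slot. Hence $\sum_kh^{(i)}_{j,k}\ge K^2/(2(n_j+1))$, and Jensen's inequality gives the first bound.

For the second, take $\sigma=1$ and let $V(y)=(\beta-y^2)_+^2$ with $\beta>0$. The function $(\beta-y^2)^2-V(y)=(y^2-\beta)_+^2$ is convex, so
$$\mathbb EV(y+\Lambda)-V(y)\le\mathbb E\big(\beta-(y+\Lambda)^2\big)^2-(\beta-y^2)^2=6y^2+3-2\beta .$$
The error $D_k=\zeta_k^{(j)}-\hat\zeta^{(i)}_{j,k}$ moves by $\Lambda^{(j)}_k$ in a slot with no reception of origin $j$. A reception raises $V$ by at most a further $\beta^2$. Telescoping gives
$$6\sum_{k<K}\mathbb ED_k^2\ge K(2\beta-3)-\beta^2\,\mathbb E(n_j+1).$$
Sum over $j\ne i$ with $\beta=(M-1)/(\rho_i+\varepsilon)$, then sum over $i$, using $D_0=0$. ∎

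## III. Preliminaries

### A. Access Rules

Consider $b\ge2$ nodes on one graph sampled from $W$. They use the collision channel for $\ell$ slots and have no sources. The *view* of a node initially consists of its neighborhood, and it grows by the feedback and messages that the node receives. A successful transmission carries the sender's index and entire view. A *protocol* prescribes an action for every node, slot and view. There are finitely many messages and protocols.

**Definition 1.** An *access rule* $R$ of size $b$ and length $\ell$ is a random protocol whose distribution is a measurable function of the $b$ types. Let $I$ be a uniformly chosen node. The *profile* and the *cost* of $R$ are
$$c_R(x)=\frac1\ell\,\mathbb E[\text{number of receptions of }I\mid x_I=x],\qquad \Gamma(R)=\mathbb E\frac1{c_R(x_1)} .$$
A rule is *admissible* if $\ell=\tau$. When $\tau=\infty$, every finite length is admissible. We set
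$$\Gamma_\tau=\inf\{\Gamma(R):R\text{ admissible, of any size}\}.$$

For mobile nodes, $\Gamma(R)$ is simply the reciprocal of the throughput per node.

The *pairing rule* forms $\lfloor b/2\rfloor$ disjoint ordered pairs at random. The first node of each pair addresses the second if they are adjacent. Its profile is at least $\eta/3$, so $1\le\Gamma_\tau\le3/\eta$.

Let $0<\varepsilon<\eta/3$. Using the pairing rule with probability $3\varepsilon/\eta$, and $R$ otherwise, gives a profile of at least $(1-3\varepsilon/\eta)(c_R+\varepsilon)$. Hence $\Gamma_\tau$ is approached by rules whose profiles are bounded away from zero, and every admissible $R$ satisfies
$$\mathbb E\frac1{c_R(x_1)+\varepsilon}\ge\Big(1-\frac{3\varepsilon}\eta\Big)\Gamma_\tau. \tag{1}$$

Within $b^3$ slots every node can learn its connected component. It suffices to run $b$ rounds in which each ordered pair of nodes has a slot of its own.

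### B. Graphon Flows

**Definition 2.** A *flow* is a measurable $F:[0,1]^2\to[0,\infty)$ that vanishes where $W$ does and satisfies
$$\int F(u,u')\,du'\le1,\qquad \bar F(u'):=\int F(u,u')\,du\le1$$
almost everywhere. Its cost is $\Phi(F)=\int1/\bar F$ for pinned nodes and $\Phi(F)=1/\int\bar F$ for mobile nodes.

Flows are a directed version of the graphon matchings of [15], [16].

## IV. Proposed Transfer Framework

We lift an admissible rule $R$, of size $b$ and length $\ell$, to a policy for $M$ nodes. By Lemma 1, nearly every reception must be a timely, non-duplicate update. Yet the rule, and not the sender's cache, dictates who receives, and the rule also exchanges messages of its own.

We therefore give each sender a backlog for each of its possible receivers, and encode the rule's messages in the choice among backlogged packets. Spreading data to helpers before delivery follows the idea of [7], [17].

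### A. Framework

Set
$$\delta=M^{-1/100},\quad Q=\lfloor1/\delta\rfloor,\quad N=\lceil M^{4/5}\rceil,\quad Z=\lceil M^{3/20}\rceil,\quad r=\lfloor M/(NZ)\rfloor\sim M^{1/20}.$$
Arrange the nodes by index in $N$ *rows* and $Z$ *columns*, with $r$ or $r+1$ nodes in every cell. Rows are numbered modulo $N$. Each has at most $m=Z(r+1)\sim M^{1/5}$ nodes.

A *session* is $\ell$ consecutive slots, which is one epoch if $\tau<\infty$. A *frame* has $P=\ell\lceil M^{9/10}/\ell\rceil$ slots. It begins with a control phase of at most $Qm^4$ sessions, followed by a data phase. The control phase takes $O(M^{0.81})$ slots, which is less than $\delta P$ for large $M$.

### B. Medium Access

In each data session, the seed splits every column uniformly at random into ordered blocks of $b$ nodes. Fewer than $b$ nodes are left over, and they stay silent. Each block runs $R$ on its induced graph.

To carry the messages of $R$, identify them with $\mathbb Z_s$, where $s$ depends only on $b$ and $\ell$. Give the origins *colors* in $\mathbb Z_s$, as evenly as possible within each row. The seed provides an independent uniform $z_k\in\mathbb Z_s$ for each slot. To send message $a$ in slot $k$, a node sends a packet whose origin has color $a+z_k$.

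The block thus executes $R$ exactly, whichever packets of the required colors are sent. Given the pattern of successes, each required color is uniform.

Let $f_{vi}$ be the expected number of successes $v\to i$ per data slot, given $\omega$. Define
$$\hat c_i=\min_g\,N\sum_{v\in\text{row }g}f_{vi}\le1,\qquad q_i=\lfloor\hat c_i/\delta\rfloor-9 .$$
We call $q_i$ the *class* of node $i$. In the setting of Theorem 1, all classes are positive with probability tending to one. Otherwise the policy is defined arbitrarily.

### C. Sampling

For each class $q$ that occurs, each source $j$ runs a *stream* $(j,q)$ with target period $T_q=M/(q\delta)$. The stream is checked at one fixed slot of every frame, and it may then *trigger*. There are two versions.

- In the oblivious lift $\pi_R^{\rm obl}$, the stream triggers every $\lceil T_q/P\rceil$ frames, with an independent uniform phase.
- In the threshold lift $\pi_R^{\rm thr}$, it triggers when $\zeta^{(j)}$ differs from the stream's reference value by at least $\sigma\sqrt{T_q}$. The reference, initially $0$, is then reset to the current value, whether or not that sample is later delivered.

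### D. Relaying

If $j$ lies in row $g$, then row $g+q$ *carries* stream $(j,q)$. The control phase uses only the first slot of each session and has two steps.

1. *Injection.* There is one session for each $q\le Q$ and $a\le m$. In every row $g$, the $a$-th node checks its stream of class $q$, if both exist. On a trigger it sends its current sample to a neighbor in row $g+q$, if it has one. These transmissions do not collide, because $0<2q<N$.
2. *Spreading.* For each $(q,a)$ there are $m$ rounds, run in all rows in parallel. A round has one session for each unordered pair of positions in a row. If the two nodes are adjacent, each one that holds a packet of the relevant origin stamped in the current frame sends it to the other. This succeeds whenever exactly one of them holds it.

Delivery duties are fixed in advance. Consider a receiver $i$, a row $g$ and a color $t$. The sources of color $t$ in row $g-q_i$ are divided among those nodes $v$ of row $g$ for which
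$$f_{vi}\ge\frac{\delta}{N(r+1)}. \tag{2}$$
The shares are proportional to $f_{vi}$, up to rounding by at most one. We then delete source $j$ if $j=i$, or if the row of $i$ carries a stream of $j$. Call the resulting share $S(v,i,t)$.

After the control phase, $v$ lists in uniformly random order the origins in $S(v,i,t)$ for which it holds a packet stamped in this frame. When it must send color $t$ to $i$, it sends its packet for the first origin on the list, and removes that origin on success. If the list is empty, it sends its packet for a *filler* origin of color $t$. One filler origin per color is fixed for the whole network. Lists are cleared at the end of each frame.

### E. A Universal Access Rule

The rule $U_b$ has size $b$ and any length $\ell\ge b^4$. With probability $b^{-1/10}$ it runs the pairing rule. Otherwise it proceeds as follows.

1. Every edge is oriented by a shared fair coin, and the nodes learn their components in $b^3$ slots.
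2. Each component finds a doubly substochastic matrix, supported on its arcs, whose column sums $\rho_a$ minimize $\sum_a1/(\rho_a+b^{-1/5})$.
3. Using Birkhoff's theorem, it draws a partial permutation matrix with this mean and uses those links in all remaining slots.

The orientation excludes opposite transmissions, so no collisions occur. The rule uses neither $W$ nor the types.

## V. Fundamental Analysis

### A. Transferability of Performance

**Theorem 1 (Closed-loop transfer).** Let $R$ be an admissible rule whose profile is bounded away from zero. With probability tending to one over $\omega$,
$$J^{\pi_R^{\rm obl}}=\big(1+O(M^{-1/100})\big)\frac{\Gamma(R)M}2,\qquad L^{\pi_R^{\rm thr}}=\big(1+O(M^{-1/100})\big)\frac{\Gamma(R)\sigma^2M}6 .$$
The implied constants depend only on $R$ and $W$.

*Proof.* See Appendix A. ∎

Thus a number measured on $b$-node networks over $\ell$ slots predicts the long-run error on all large networks.

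The lift uses $W$ and $\omega$ only through $R$ and the table $(f_{vi})$. For mobile nodes, the single number $c_R$ determines the table. For pinned nodes, its entries are success frequencies that senders observe through their feedback. The proof is unaffected by errors of $M^{-2}$ in these entries, so a measured table also suffices.

### B. Optimality of Transferred Policies

**Theorem 2 (Optimal performance).** Let $W$ satisfy Assumption 1. Let the nodes be pinned with $\tau\in\{1,2,\dots,\infty\}$, or mobile with $\tau\in\{1,2,\dots\}$. As $M\to\infty$, in probability over $\omega$,
$$\frac{J^*}M\to\frac{\Gamma_\tau}2,\qquad\frac{L^*_{\rm obl}}M\to\frac{\Gamma_\tau\sigma^2}2,\qquad\frac{L^*}M\to\frac{\Gamma_\tau\sigma^2}6 .$$

*Proof.* See Appendix B. ∎

Consequently, for every $\varepsilon>0$ there is one rule, of a size independent of $M$, whose lifts are within a factor $1+\varepsilon$ of optimal with probability tending to one.

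The converse remains valid if every node observes all sources causally and is told the entire past at the start of each epoch. For static networks it holds against centralized schedulers, so decentralized execution then costs nothing to first order.

### C. Slowly Varying Networks

For mobile nodes, too, let $\Gamma_\infty$ be the infimum of $\Gamma(R)$ over all lengths.

**Theorem 3 (Explicit constant and universal rule).** For pinned and for mobile nodes,
$$\Gamma_\infty=\lim_{\tau\to\infty}\Gamma_\tau=\lim_{b\to\infty}\Gamma(U_b)=\inf_F\Phi(F).$$
The limit in $b$ is uniform over lengths $\ell\ge b^4$. For a stochastic block model, $\Gamma(U_b)=\Gamma_\infty+O(b^{-1/10})$.

*Proof.* See Appendix C. ∎

In particular, $\Gamma_\infty$ depends only on the set where $W$ is positive.

### D. Limits of Direct Transfer

**Theorem 4.** Suppose that in every slot, given the past, each node sends a packet of any given origin with probability at most $\kappa/M$. Then, on any sequence of graphs,
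$$J^\pi\ge\frac M\kappa(\ln M-1)-1 .$$

*Proof.* Fix $j$ and $k>T\ge0$, and count the nodes holding a packet of origin $j$ stamped $k-T$ or later. The count is one at time $k-T$. Its expectation grows by a factor of at most $1+\kappa/M$ per slot. Hence
$$\frac1M\sum_i\Pr\big(h_{j,k}^{(i)}\le T\big)\le\frac{(1+\kappa/M)^T}M.$$
Let $T_0=\lfloor M\ln M/\kappa\rfloor$ and $k\ge T_0$. Summing the complementary probabilities over $T<T_0$ gives
$$\frac1M\sum_i\mathbb Eh^{(i)}_{j,k}\ge T_0-\frac{(1+\kappa/M)^{T_0}}\kappa\ge T_0-\frac M\kappa.\qquad∎$$

This is the epidemic growth behind the logarithmic age of gossip [10]. The actor of [1] chooses an (origin, next hop) pair by a softmax with logits $\hat y\vartheta\hat y^{\mathsf T}$. Suppose that all origins are eligible and that the output activation takes values in $[-1,1]$, as $\tanh$ does. Then Theorem 4 applies with $\kappa=\exp(2\sum_{a,a'}|\vartheta_{aa'}|)$.

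With fixed parameters, such an actor exceeds the optimal AoI by a factor $\Omega(\ln M)$, however well its outputs transfer. Its oblivious version loses the same factor in estimation error. We make no claim about unbounded logits.

## VI. Examples

If $W>0$ almost everywhere, then $F\equiv1$ is a flow. If $W$ has constant degree $d$, then $W/d$ is a flow. In both cases $\Gamma_\infty=1$, so the static optimum is $L^*\sim\sigma^2M/6$. This covers the two-community block model of [1].

Fast changes have a positive price.

**Corollary 1.** Let $W\equiv p\in(0,1]$ and $\tau=1$. Then $e(1-p)\le\Gamma_1\le\min\{e,1/p\}$, and $\Gamma_1=1/p$ for $p\ge1/2$.

*Proof.* Fix a protocol, a node $a$, and all edges not incident to $a$. Each other node then either never addresses $a$, or addresses it exactly when their edge is present. So the number of nodes addressing $a$ is binomial with some parameters $(n,p)$. The reception probability is at most $\max_nnp(1-p)^{n-1}$. This is at most $1/(e(1-p))$, and it equals $p$ when $p\ge1/2$.

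Conversely, three nodes addressing each other cyclically achieve throughput $p$. If every node addresses a uniformly random neighbor, then degree concentration makes the number addressing $a$ asymptotically Poisson with mean one. Opposite transmissions have vanishing probability, so the throughput tends to $1/e$ as $b\to\infty$. ∎

As $p\to0$, the optimal constants tend to $e/2$ and $e/6$. These are the values found for particular single-hop policies in [4]. In the present network they come with a converse.

**Corollary 2.** Let the nodes be pinned and let $0<\alpha<1/2$. Let $W_p$ equal $1$ between $A=[0,\alpha]$ and $A^c$, and $p$ elsewhere. Then $\Gamma_\infty=1$ for every $p>0$, whereas $\Gamma_\infty=\alpha+(1-\alpha)^2/\alpha$ for $p=0$. Every rule of size $b$ has $\Gamma(R)\ge(1-\alpha)^2/(\alpha+bp)$.

*Proof.* A packet received in $A^c$ comes from $A$ or crosses an edge inside $A^c$. In expectation there are at most $\alpha b+b^2p$ such packets per slot. So $\int_{A^c}c_R\le\alpha+bp$, and Jensen's inequality gives the last claim.

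For $p=0$, add $\int_A1/c_R\ge\alpha$. The flow $W_0/(1-\alpha)$ attains the resulting bound. For $p>0$, use $F\equiv1$. ∎

Hence uniformly close graphons can have very different optima, and near-optimal rules for $W_p$ need size $\Omega(1/p)$.

## VII. Conclusion and Future Research

On graphon networks, decentralized real-time estimation reduces to medium access, and near-optimal medium access can be found on networks of bounded size. One constant governs both the optimal AoI and the optimal estimation error.

The results are asymptotic, and the exponent $1/100$ gives no useful guarantee at moderate $M$. They do not cover bounded-degree families such as Watts–Strogatz graphs. As in [1], the estimate is the cached sample, and the converse does not apply to estimators that decode information from the transmission pattern. For finite $\tau$, we do not know in general how large a rule must be to come within $\varepsilon$ of $\Gamma_\tau$.

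## References

[1] X. Chen, N. NaderiAlizadeh, A. Ribeiro, and S. Saeedi Bidokhti, "Transferable graphical MARL for real-time estimation in dynamic wireless networks," arXiv:2404.03227. See also arXiv:2601.12662.

[2] K. J. Åström and B. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," *IEEE CDC*, 2002.

[3] Y. Sun, Y. Polyanskiy, and E. Uysal, "Sampling of the Wiener process for remote estimation over a channel with random delay," *IEEE Trans. Inf. Theory*, 2020.

[4] X. Chen, X. Liao, and S. Saeedi Bidokhti, "Real-time sampling and estimation on random access channels: Age of information and beyond," arXiv:2007.03652.

[5] S. Farazi, A. G. Klein, and D. R. Brown, "Fundamental bounds on the age of information in multi-hop global status update networks," *J. Commun. Netw.*, 2019.

[6] V. Tripathi, R. Talak, and E. Modiano, "Information freshness in multi-hop wireless networks," arXiv:2111.09217.

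[7] B. Buyukates, A. Soysal, and S. Ulukus, "Age of information scaling in large networks with hierarchical cooperation," arXiv:1905.02178.

[8] M. Zhang, H. H. Yang, A. Arafa, and H. V. Poor, "Age of information in mobile networks: Fundamental limits and tradeoffs," *ACM MobiHoc*, 2024.

[9] J. Selen, Y. Nazarathy, L. L. H. Andrew, and H. L. Vu, "The age of information in gossip networks," arXiv:1310.7919.

[10] R. D. Yates, "The age of gossip in networks," arXiv:2102.02893.

[11] L. Ruiz, L. F. O. Chamon, and A. Ribeiro, "Transferability properties of graph neural networks," *IEEE Trans. Signal Process.*, 2023.

[12] R. Garcia Camargo, Z. Wang, and A. Ribeiro, "Scalability of graph neural network policies in wireless communication networks," arXiv:2609.06066.

[13] T. Schmidt and K. Cui, "Mean-field control on sparse graphs: From local limits to GNNs via neighborhood distributions," arXiv:2601.21477.

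[14] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, 2018.

[15] J. Hladký, P. Hu, and D. Piguet, "Tilings in graphons," arXiv:1606.03113.

[16] M. Doležal and J. Hladký, "Matching polytons," arXiv:1606.06958.

[17] M. Grossglauser and D. Tse, "Mobility increases the capacity of ad hoc wireless networks," *IEEE/ACM Trans. Netw.*, 2002.

[18] L. Lovász, *Large Networks and Graph Limits*. AMS, 2012.

## Appendix A: Proof of Theorem 1

Take $\sigma=1$, let $M$ be large, and write $c=c_R$. A quantity is *negligible* if it is $O(\exp(-M^a))$ for some fixed $a>0$.

Call a control phase *good* if two conditions hold. First, in each injection session, every scheduled node has a neighbor in its target row. Second, in each row and each spreading round, the pairs that are adjacent in their sessions form a connected graph.

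This event depends only on the graphs. When it holds, each round informs a new node until the row is fully informed. So every triggered sample reaches the whole row that carries it.

**Lemma 2.** Outside a set of environments of negligible probability:

(a) $\big|N\sum_{v\in\text{row }g}f_{vi}-c(x_i)\big|\le\delta$ for all $g$ and $i$;

(b) given $\omega$, a control phase fails to be good with negligible probability;

(c) $\big|M^{-1}\sum_i1/c(x_i)-\Gamma(R)\big|\le\delta$.

*Proof.* (a) Let $C$ consist of the nodes other than $i$ that lie in row $g$ and in the column of $i$. For $v\in C$, let $B$ be a set of $b-2$ further nodes of that column. Let $\varphi(v,B)\in[0,1]$ be the expected number of successes $v\to i$ per slot, given $\omega$, when $\{i,v\}\cup B$ forms a block in random order. By symmetry, $\mathbb E[\varphi(v,B)\mid x_i]=c(x_i)/(b-1)$.

The column has between $Nr$ and $N(r+1)$ nodes, and $r-1\le|C|\le r+1$. Therefore
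$$N\sum_{v\in C}f_{vi}=(b-1)\bar\varphi+O(1/r),$$
where $\bar\varphi$ is the average of $\varphi(v,B)$ over $v\in C$ and sets $B$ disjoint from $C$. The omitted sets $B$ form a fraction $O(1/N)$, which is absorbed in the error term.

By symmetry, $\bar\varphi$ is the average of $|C|^{-1}\sum_{v\in C}\varphi(v,B_v)$ over all pairwise disjoint families $(B_v)$ of such sets. For a fixed family the summands are independent given $x_i$, because they involve disjoint sets of other labels and of edges. By convexity of the exponential, Hoeffding's bound on the moment generating function passes to $\bar\varphi$.

A deviation of $\delta/(2b)$ thus has probability at most $2\exp(-|C|\delta^2/(2b^2))$. This is negligible since $r\sim\delta^{-5}$. A union bound proves (a).

(b) We first average over $\omega$. An injecting node has no neighbor in its target row with probability at most $(1-\eta)^{Zr}$.

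The graph of a spreading round is a sample on $n\ge Zr$ nodes from a graphon satisfying Assumption 1. That graphon is $W$ for pinned nodes and the constant $\iint W$ for mobile nodes. By Chernoff's bound, all degrees are at least $\eta(n-1)/2$, except with negligible probability. If such a graph is disconnected, it has an empty cut with at least $\eta n/2$ nodes on each side. By Assumption 1, its cut distance from the graphon is then at least $\eta^3/4$.

The sampling lemma [18, Lemma 10.16] states that this distance is at most $22/\sqrt{\log n}$ with probability at least $1-\exp(-n/(2\log n))$. So disconnection has negligible probability. A union bound, followed by Markov's inequality over $\omega$, proves (b).

(c) Apply Hoeffding's inequality to the bounded function $1/c$. ∎

Fix an environment satisfying Lemma 2. Then
$$T_{q_i}=(1+O(\delta))\,M/c(x_i). \tag{3}$$
From now on $M$ is fixed, and a *late* frame is one whose index is sufficiently large.

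**Lemma 3.** In either lift, a stream of class $q$ triggers in a given late frame with probability at most $(1+\delta)P/T_q$. In the threshold lift, let $d_n$ be the source value minus the reference just after the check in frame $n$. Then the long-run average of $\mathbb Ed_n^2$ is at most $(1+O(\delta))T_q/6$.

*Proof.* The oblivious case is immediate. In the threshold lift, the triggers form a delayed renewal process. Its cycle length $\nu$ is the exit time from $(-\sqrt{T_q},\sqrt{T_q})$ of a random walk $Y_n$ with $Y_0=0$ and $\mathcal N(0,P)$ steps. This time is aperiodic and has exponential tails. As in [3], optional stopping gives
$$\mathbb EY_\nu^2=P\,\mathbb E\nu,\qquad\mathbb EY_\nu^4=\mathbb E\sum_{n<\nu}(6PY_n^2+3P^2).$$
The first identity gives $\mathbb E\nu\ge T_q/P$, and the renewal theorem yields the first claim. By the renewal–reward theorem, the long-run average of $\mathbb Ed_n^2$ is
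$$\frac{\mathbb E\sum_{n<\nu}Y_n^2}{\mathbb E\nu}\le\frac{\mathbb EY_\nu^4}{6\,\mathbb EY_\nu^2}\le\frac{\mathbb EY_\nu^4}{6T_q}.$$
The Gaussian law has increasing hazard rate. Conditioning on the position before exit and on the exit side therefore shows that $|Y_\nu|-\sqrt{T_q}$ is stochastically dominated by $|\mathcal N(0,P)|$. Hence $\mathbb EY_\nu^4\le T_q^2\big(1+O(\sqrt{P/M})\big)$, and $\sqrt{P/M}=o(\delta)$. ∎

We complete the proof in four steps.

**Step 1: Lists are emptied.** Fix $(v,i,t)$ satisfying (2), and put $\mu=Pf_{vi}/s$. By (2), $\mu=\Omega(\delta^{-4})$.

The nodes of a row that fail (2) have total rate at most $\delta/N$ into $i$. Thus
$$|S(v,i,t)|\le\Big(\frac ms+1\Big)\frac{Nf_{vi}}{\hat c_i-\delta}+1\le(1+o(\delta))\frac{Mf_{vi}}{s(\hat c_i-\delta)},$$
where we used $mN\le M(1+1/r)$ and $Mf_{vi}=\Omega(M^{0.14})$.

Let the *demand* of a frame be the number of sources in $S(v,i,t)$ whose class-$q_i$ stream triggers in it. It is a sum of independent indicators, because the triggers of a stream depend only on its own source or phase. We have $q_i\delta/(\hat c_i-\delta)\le1-8\delta$. So by Lemma 3, the mean demand in a late frame is at most $(1-6\delta)\mu$.

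Let the *supply* be the number of successes $v\to i$ of color $t$ in the data phase. It is a sum over sessions of independent variables in $[0,\ell]$, with mean at least $(1-\delta)\mu$.

By Chernoff's bounds,
$$\text{demand}\le(1-3\delta)\mu\le\text{supply}$$
except with probability $2\exp(-\Omega(\delta^2\mu))$. Combining this with Lemma 2(b) gives the following. In a given late frame, except with negligible probability, node $i$ receives a packet stamped in that frame from every origin in $S(v,i,t)$ whose class-$q_i$ stream triggered.

**Step 2: A crude bound for all pairs.** Let $i\ne j$. If the row of $i$ carries a stream of $j$, a trigger of that stream reaches $i$ whenever the control phase is good.

Otherwise $j$ belongs to some $S(v,i,t)$. A trigger of $(j,q_i)$ then brings $i$ a packet from the current frame if the control phase is good, the supply is positive, and $j$ is first on its list. In both cases the probability is at least $1/(2m)$, given the sources, the phases and all earlier frames.

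Any $\lceil T_q/P\rceil+1$ consecutive checks contain a trigger with probability at least $\Pr(|\mathcal N(0,1)|\ge2)$, given the past. Indeed, a displacement of $2\sqrt{T_q}$ between the first and the last check forces a trigger, and in the oblivious lift a trigger is certain. Hence there is $H=O(mM)$ such that
$$\Pr\big(h^{(i)}_{j,k}\ge nH\big)\le e^{-n}\quad\text{for all }n,k. \tag{4}$$

Let $D_k=\zeta^{(j)}_k-\hat\zeta^{(i)}_{j,k}$. When the AoI is below $(n+1)H$, the error $|D_k|$ is at most the largest displacement $|\zeta_k^{(j)}-\zeta^{(j)}_{k'}|$ over the preceding $(n+1)H$ slots $k'$. Cauchy–Schwarz, Doob's inequality and (4) give
$$\mathbb ED_k^{2p}\le\sum_{n\ge0}O\big(((n+1)H)^p\big)e^{-n/2}=O(H^p),\qquad p=1,2. \tag{5}$$

Call a pair $(i,j)$ with $i\ne j$ *regular* if $j$ is not a filler and the row of $i$ carries no stream of $j$. At most $M(s+Qm)$ pairs of distinct nodes are not regular. By (4) and (5), they contribute $O(Qm^2)=o(\delta M)$ to either objective.

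**Step 3: Regular pairs.** For a regular pair, the only packets of origin $j$ that $i$ receives are samples of stream $(j,q_i)$. This holds because the relaying row carries no other stream of $j$ and receives no packet of $j$ in data phases.

Let slot $k$ lie in a late frame $n$. Let $\mathcal E$ be the event that the stream triggered during frames $n-M,\dots,n-1$ and that all those samples reached $i$. By Step 1 and the trigger bound in Step 2, $\Pr(\mathcal E^c)$ is negligible. By (4), (5) and Cauchy–Schwarz, so is the contribution of $\mathcal E^c$ to the expected AoI and squared error.

Let $k_0$ be the time of the check in frame $n-1$. On $\mathcal E$, node $i$ holds either the last sample triggered by time $k_0$, or a sample taken at time $k_0+P$. In the oblivious lift, the mean AoI is therefore at most $T_{q_i}/2+O(P)$. In the threshold lift, on $\mathcal E$,
$$|D_k|\le|d_{n-1}|+|\zeta_k^{(j)}-\zeta_{k_0}^{(j)}|+|\zeta^{(j)}_k-\zeta^{(j)}_{k_0+P}| .$$
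The last two terms have second moments $O(P)$, and $d_{n-1}^2\le T_{q_i}$. So $\mathbb ED_k^2\le\mathbb Ed_{n-1}^2+O(\sqrt{MP})$. By Lemma 3, the long-run mean squared error is at most $(1+O(\delta))T_{q_i}/6$.

Averaging over pairs, and using (3) and Lemma 2(c), proves both upper bounds.

**Step 4: Lower bounds.** By Lemma 2(a), over whole frames node $i$ receives at rate at most $\sum_vf_{vi}+\delta\le c(x_i)+2\delta$. Lemma 1 with $\varepsilon=\delta$, together with Lemma 2(c), gives the matching lower bounds. ∎

## Appendix B: Proof of Theorem 2

The upper bounds follow from Theorem 1, since rules with profiles bounded away from zero approach $\Gamma_\tau$. It remains to bound $J^*$ and $L^*$ from below, because $L^*_{\rm obl}\ge\sigma^2J^*$.

For $\tau<\infty$, each protocol of size $M$ and length $\tau$ has a vector of expected receptions per slot, given $\omega$. Let $\mathcal R(\omega)$ be the convex hull of these vectors. For $\tau=\infty$, let $\mathcal R(\omega)$ be the convex hull of the reception vectors of collision-free sets of links in the graph. For $0<\varepsilon<\eta/3$, define
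$$\gamma_M(\omega)=\min_{\rho\in\mathcal R(\omega)}\frac1M\sum_i\frac1{\rho_i+\varepsilon}\le\frac1\varepsilon .$$

**Step 1: Every policy has its rates in $\mathcal R(\omega)$.** This is immediate for $\tau=\infty$. For $\tau<\infty$, fix an epoch. Condition on $\omega$, the entire source paths, all randomness used by the policy, and the graphs of earlier epochs. The new graph still has its law given $\omega$, and all node histories at the start of the epoch are fixed.

By induction over slots, the observations and the action of each node are functions of its view. Indeed, the packet that a sender chooses is a function of the sender's view, and a protocol passes that entire view to the receiver. So the policy acts as a protocol during the epoch. Averaging shows that $(\rho_i)\in\mathcal R(\omega)$ whenever $\tau$ divides $K$.

Lemma 1 now gives
$$J^*\ge\frac{(M-1)^2}{2M}\gamma_M,\qquad\frac{L^*}{\sigma^2}\ge\frac{(M-1)^2}{6M}\gamma_M-\frac12. \tag{6}$$

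**Step 2: The mean of $\gamma_M$.** Choose a minimizer $\rho(\omega)$ measurably. For a uniformly chosen node $I$, Jensen's inequality gives
$$\mathbb E\gamma_M\ge\mathbb E\frac1{\mathbb E[\rho_I\mid x_I]+\varepsilon}.$$
For $\tau<\infty$, the minimizing mixture of protocols is an admissible rule of size $M$ with profile $\mathbb E[\rho_I\mid x_I]$.

For $\tau=\infty$, the minimization splits over connected components, and we choose the minimizer separately in each. A rule of length $\ell$ can learn the components and then use the minimizing mixture in each. Its profile is at least $(1-M^3/\ell)\,\mathbb E[\rho_I\mid x_I]$, and we let $\ell\to\infty$.

In both cases (1) yields
$$\mathbb E\gamma_M\ge(1-3\varepsilon/\eta)\Gamma_\tau. \tag{7}$$

**Step 3: Convergence in probability.** By (6) and the upper bound on $J^*$, we have $(\gamma_M-\Gamma_\tau)_+\to0$ in probability. Since $\gamma_M$ is bounded, this also holds in mean. Then (7) gives
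$$\limsup_M\mathbb E(\Gamma_\tau-\gamma_M)_+\le3\varepsilon\Gamma_\tau/\eta.$$
By Markov's inequality and (6), for every $\theta>0$,
$$\limsup_M\Pr\Big(\min\Big\{\frac{2J^*}M,\frac{6L^*}{\sigma^2M}\Big\}<\Gamma_\tau-2\theta\Big)\le\frac{3\varepsilon\Gamma_\tau}{\eta\theta}.$$
The left side does not depend on $\varepsilon$, so it is zero. ∎

## Appendix C: Proof of Theorem 3

**Step 1: Every rule defines a flow.** For a rule $R$ of size $b$, set
$$F(u,u')=\frac1b\sum_{a\ne a'}\mathbb E[\text{successes }a\to a'\text{ per slot}\mid u_a=u,\ u_{a'}=u'].$$
This function vanishes where $W$ does. Its marginals are at most one, because a node sends and receives at most one packet per slot. Moreover, $c_R=\bar F$ for pinned nodes and $c_R=\int\bar F$ for mobile nodes. Hence $\Gamma(R)=\Phi(F)\ge\inf\Phi$.

**Step 2: Bounded flows can be sampled.** Let $F$ be a flow with $F\le CW$ for a constant $C$. In the randomly oriented $b$-node graph, give each arc $a\to a'$ the weight
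$$\frac{2F(u_a,u_{a'})}{(b-1)W(u_a,u_{a'})}.$$
Given $u_a$, the outgoing weight at $a$ is a sum of independent terms in $[0,2C/(b-1)]$, with mean at most one. The same holds for the incoming weight, whose mean is $\bar F(u_a)$. Both variances are at most $2C/(b-1)$.

Scale down the rows whose sums exceed one, and then the columns. The weight removed is at most the total excess of the original row and column sums over one. We obtain a doubly substochastic matrix whose column sums $\rho'_a$ satisfy
$$\mathbb E\big|\rho'_I-\bar F(u_I)\big|\le\Delta:=3\sqrt{2C/(b-1)} .$$

**Step 3: $U_b$ does as well.** Let $\varepsilon=b^{-1/5}$, and let $\rho_a$ be the column sums chosen by $U_b$. We claim that
$$\mathbb E\frac1{\mathbb E[\rho_I\mid x_I]+\varepsilon}\le\Phi(F)+\frac\Delta{\varepsilon^2}. \tag{8}$$

For pinned nodes, Jensen's inequality and the optimality of $\rho$ bound the left side by $\mathbb E[1/(\rho'_I+\varepsilon)]$. Then (8) follows because $y\mapsto1/(y+\varepsilon)$ is $\varepsilon^{-2}$-Lipschitz on $[0,\infty)$.

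For mobile nodes, note that the minimizer has maximum total weight. Otherwise an augmenting path would raise one column sum and leave the others unchanged. So $\mathbb E\rho_I\ge\mathbb E\rho_I'\ge\int\bar F-\Delta$, which again gives (8).

For large $b$ we have $b^{-1/10}\eta/3\ge\varepsilon$. Counting the pairing rule and the learning slots,
$$c_{U_b}(x)\ge(1-b^{-1/10})(1-1/b)\big(\mathbb E[\rho_I\mid x_I=x]+\varepsilon\big).$$
Since $\Delta/\varepsilon^2=O(b^{-1/10})$, it follows that, uniformly over $\ell\ge b^4$,
$$\Gamma(U_b)\le\Phi(F)+O(b^{-1/10}). \tag{9}$$

**Step 4: General flows.** For any flow $F$ and $t\in(0,1)$, let $F_n=\min\{(1-t)F+tW,\ nW\}$. These flows increase to $(1-t)F+tW$ and satisfy $\bar F_n\ge t\eta$. By dominated convergence, $\lim_n\Phi(F_n)\le\Phi(F)/(1-t)$.

Thus (9) gives $\limsup_b\Gamma(U_b)\le\inf\Phi$. By Step 1, whenever $\tau\ge b^4$ and $U_b$ has length $\tau$,
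$$\inf\Phi\le\Gamma_\infty\le\Gamma_\tau\le\Gamma(U_b).$$
This proves all the stated equalities.

Finally, for a stochastic block model, averaging a flow over each pair of blocks preserves the constraints and does not increase $\Phi$. By compactness, some blockwise constant flow is optimal. It satisfies $F\le CW$ for some $C$, so (9) gives the stated rate. ∎
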